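\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsfonts, amsmath, amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\MR}{\mathcal{M}_{\mathcal{R}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Real-Rooted Limits in Finite Free Probability:\\ Gaps, Analyticity and Convex Potentials}
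\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a compactly supported probability measure $\mu$ on $\R$, let $p_d(\mu)$ be the monic polynomial of degree $d$ whose finite free cumulants are the first $d$ free cumulants of $\mu$. We ask when these polynomials are real-rooted.

We answer this, in large degree, for measures that have a Lipschitz logarithmic potential and no real-analytic density on any interval of their support. For such a measure, $p_d(\mu)$ is real-rooted for all large $d$ if and only if $\mu$ is the equilibrium measure of a convex potential. An example shows that the non-analyticity assumption cannot be dropped.

For arbitrary compactly supported $\mu$, real-rootedness in infinitely many degrees forbids non-real critical points of the Cauchy transform, and it forces $d$ times the mass beyond any gap to be exponentially close to an integer in those degrees. Finally, all free convolution powers of $\mu$ beyond an explicit threshold give real-rooted polynomials in every degree.
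\end{abstract}

\section{Introduction}

Finite free probability \cite{MSS, Marcus} replaces probability measures by real-rooted polynomials of a fixed degree $d$. The finite free cumulants $\kappa_1^d,\dots,\kappa_d^d$ of Arizmendi and Perales \cite{AP} are coordinates on monic polynomials in which the convolution $\boxplus_d$ becomes addition. The free cumulants $\kappa_n$ do the same for $\boxplus$. So there is a canonical way to discretize a compactly supported probability measure $\mu$ on $\R$: take the monic polynomial $p_d(\mu)$ of degree $d$ with
\[
\kappa_n^d(p_d(\mu))=\kappa_n(\mu),\qquad n=1,\dots,d .
\]
This map turns $\boxplus$ into $\boxplus_d$ exactly, but the roots of $p_d(\mu)$ need not be real.

Arizmendi, Garza-Vargas and Perales \cite[Section 5]{AGP} introduced these polynomials and computed the $1/d$ correction to their moments. For an infinite set $S\subset\N$, they call $\mu$ an \emph{$S$-real-rooted limit}, and write $\mu\in\MR(S)$, if $p_d(\mu)$ is real-rooted for all $d\in S$. They put $\MR=\MR(\N)$. Their examples are point masses, the semicircle law and certain compound free Poisson laws, together with free convolutions and limits of these. All of them are freely infinitely divisible. The question of this paper is which measures are real-rooted limits.

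The closest later work is on Appell polynomials $f_d(D)x^d$ \cite{Campbell, JKM, CJ}, where $D$ is differentiation. Campbell and Jalowy \cite{CJ} obtain every freely infinitely divisible law as a limit of the root distributions of such polynomials. There the $f_d$ lie in or near the Laguerre--P\'olya class, and real roots come from the P\'olya--Benz theorem. The polynomial $p_d(\mu)$ has the same form, but its symbol is dictated by $\mu$ and is usually not entire. No theorem on preservers of real roots applies to it in general, and the answer turns out to involve potential theory.
\bigskip

\noindent\textbf{A characterization.} All measures $\mu$ below are compactly supported probability measures on $\R$. Write
\[
G_\mu(z)=\int\frac{\mu(dy)}{z-y},\qquad U_\mu(z)=\int\log|z-y|\,\mu(dy).
\]
We say that $\mu$ has a \emph{convex potential} if its support is an interval $[a,b]$ with $a<b$, and $U_\mu$ is Lipschitz on $\R$ and convex on $[a,b]$. These are exactly the equilibrium measures of convex functions $V:\R\to\R$ that tend to $+\infty$ at both ends (Section \ref{sec:convex}). They are the free analogues of log-concave laws; see for instance \cite{GS}. We call $\mu$ \emph{nowhere analytic} if its support contains no open interval on which $\mu$ has a real-analytic density.

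\begin{theorem}[Real-rooted limits]\label{thm:main}
Suppose that $\mu$ is nowhere analytic and that $U_\mu$ is Lipschitz on $\R$. Then $p_d(\mu)$ is real-rooted for all sufficiently large $d$ if and only if $\mu$ has a convex potential.
\end{theorem}

The Lipschitz condition holds, for example, when $\mu$ has a density that is H\"older continuous on $\R$. Theorem \ref{thm:main} follows from Theorems \ref{thm:rigid} and \ref{thm:convex} below, each of which needs only one of the two hypotheses.
\bigskip

\noindent\textbf{Necessary conditions.} Here it is enough to assume that the derivative $p_d(\mu)'$ is real-rooted, which is weaker by Rolle's theorem. The first result applies to every class $\MR(S)$ and assumes no regularity.

\begin{theorem}[Critical points and gaps]\label{thm:gaps}
Suppose that $p_d(\mu)'$ is real-rooted for all $d$ in an infinite set $S$. Then:
\begin{enumerate}[(i)]
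\item $G_\mu'$ has no zeros in $\C\setminus\R$.
\item For every $y\in\R\setminus\supp\mu$ there is $c>0$ such that
\[
\dist\big(d\,\mu((y,\infty)),\,\mathbb Z\big)\le e^{-cd}\qquad\text{for all large } d\in S .
\]
\end{enumerate}
In particular, if $S$ contains infinitely many pairs of consecutive integers, then $\supp\mu$ is connected.
\end{theorem}

For Laguerre polynomials with negative parameters, the effect of the distance to the integers on the zeros was analyzed by Kuijlaars and McLaughlin \cite{KM}. Part (ii) shows that an arithmetic condition of this kind is attached to every gap of every measure.

When all large degrees are real-rooted, the shape of the density is constrained too.

\begin{theorem}[Convex or analytic]\label{thm:rigid}
Suppose that $\mu$ is not a point mass and that $p_d(\mu)'$ is real-rooted for all large $d$, so that $\supp\mu=[a,b]$ with $a<b$.
\begin{enumerate}[(i)]
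\item If $\mu$ is nowhere analytic, then $U_\mu$ is finite and convex on $(a,b)$.
\item If $U_\mu|_\R$ is $C^3$ near $y_0\in(a,b)$ and $U_\mu''(y_0)<0$, then $\mu$ has a real-analytic density near $y_0$.
\end{enumerate}
\end{theorem}

The analytic alternative does occur. Example \ref{ex:bessel} is a member of $\MR$ whose potential is strictly concave on part of its support.
\bigskip

\noindent\textbf{Sufficient conditions.} In the other direction, no smoothness or strict convexity is needed.

\begin{theorem}[Convex potentials]\label{thm:convex}
If $\mu$ has a convex potential, then for all large $d$ the polynomial $p_d(\mu)$ has $d$ simple roots $b>\lambda_1>\dots>\lambda_d>a$, and
\[
k-\tfrac32<d\,\mu((\lambda_k,\infty))<k+\tfrac12,\qquad k=1,\dots,d.
\]
Hence its root distribution is within Kolmogorov distance $3/(2d)$ of $\mu$.
\end{theorem}

The infinitesimal distributions of \cite{AGP, APV} are defined through moments. For convex potentials, Theorem \ref{thm:convex} extends the formula of \cite{AGP} to rough test functions.

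\begin{corollary}[Infinitesimal distributions]\label{cor:inf}
Let $\mu$ have a convex potential and put $F_\mu=1/G_\mu$. For every absolutely continuous $f:[a,b]\to\C$,
\[
\lim_{d\to\infty}\Big(\sum_{k=1}^d f(\lambda_k)-d\int f\,d\mu\Big)=\frac1{2\pi}\int_a^b f'(y)\,\arg F_\mu'(y+i0)\,dy,
\]
where $\arg F_\mu'$ is the continuous branch on the upper half-plane that vanishes at infinity.
\end{corollary}

Taking a free convolution power removes the restriction to large degrees.

\begin{theorem}[Free convolution powers]\label{thm:powers}
\leavevmode
\begin{enumerate}[(i)]
\item If $\mu$ has a convex potential, then $\mu^{\boxplus n}\in\MR$ for every integer $n\ge2$.
\item If $\mu$ has variance $\sigma^2>0$ and support of diameter $\ell$, then $\mu^{\boxplus t}\in\MR$ for every real $t>2+8\ell^2/\sigma^2$.
\end{enumerate}
\end{theorem}

Part (ii) is in the spirit of the superconvergence theorem of Bercovici and Voiculescu \cite{BV}. It shows that $\MR$ contains laws that are not freely infinitely divisible, and the order $\ell^2/\sigma^2$ cannot be improved in general (Example \ref{ex:atoms}).

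\begin{remark}[What is not proved]
Our proof of Theorem \ref{thm:convex} gives no explicit bound on the degree from which it holds. We expect every measure with a convex potential to belong to $\MR$, but we do not prove this. We also do not characterize the real-rooted limits that have an analytic density on part of their support.
\end{remark}

Section \ref{sec:prelim} collects contour integrals for $p_d(\mu)$ and facts about convex potentials. Theorems \ref{thm:gaps} and \ref{thm:rigid} are proved in Section \ref{sec:necessary}, where identities valid near infinity are continued up to the support. Section \ref{sec:sufficient} contains the proof of Theorem \ref{thm:convex}. The remaining proofs and the examples are in Section \ref{sec:applications}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} We drop $\mu$ from the notation when it is fixed. On the upper half-plane $\C^+$ we use
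\[
L(z)=\int\log(z-y)\,\mu(dy)
\]
with the principal branch, so that $L'=G$ and $\re L=U$. The function $e^{L}$ extends to a single-valued function near infinity. For $z=\xi+i\tau\in\C^+$ the Poisson measure is $\cP_z(dy)=\pi^{-1}\tau|z-y|^{-2}dy$, and $U(z)=\int U\,d\cP_z$. The letters $c,C$ denote positive constants that may change from line to line.

The phase function of the whole paper is
\[
\phi_x(z)=L(z)+(x-z)G(z),\qquad\text{with}\qquad \phi_x'(z)=(x-z)G'(z).
\]
Thus $\re\phi_x(z)$ is the value at $x$ of the tangent plane to $U$ at $z$. This is how convexity enters.

\subsection{The canonical polynomials}

Let $\Psi(t)=\sum_{n\ge1}\kappa_n(\mu)t^n/n$, so that $\Psi'$ is the $R$-transform of $\mu$. By \cite[Proposition 3.4]{AP} and the exponential formula, the coefficient of $x^{d-n}$ in $p_d$ is $\frac{d!}{(d-n)!\,d^n}[t^n]e^{-d\Psi(t)}$. Equivalently, $p_d=e^{-d\Psi(D/d)}x^d$. We normalize by $c_d=e^{-d}d^d/d!\sim(2\pi d)^{-1/2}$ and put
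\begin{equation}\label{eq:coef}
\begin{aligned}
P_d(x)&:=c_d\,p_d(x)=e^{-d}\,[t^d]\,e^{d(xt-\Psi(t))},\\
Q_d(x)&:=\tfrac1d P_d'(x)=e^{-d}\,[t^{d-1}]\,e^{d(xt-\Psi(t))}.
\end{aligned}
\end{equation}
Translating $\mu$ translates the roots of both polynomials. For large $z$ and $t=G(z)$ we have $\Psi'(t)+1/t=z$. Comparing logarithmic derivatives and the behavior at infinity gives
\begin{equation}\label{eq:change}
e^{\phi_x(z)}=t^{-1}e^{xt-\Psi(t)-1}.
\end{equation}

Cauchy's integral for \eqref{eq:coef} in the variable $t$ is the starting point of the saddle point analysis in \cite{CJ}. We work in the variable $z$, where no continuation of $\Psi$ is needed. Formula \eqref{eq:gen} below is Lagrange inversion. In umbral language, $xp_d'(x/d)$ is, up to normalization, a sequence of binomial type \cite{RKO}.

\begin{lemma}\label{lem:contour}
For $x\in\C$, with integrals over a large counterclockwise circle,
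\begin{equation}\label{eq:contour}
P_d(x)=-\frac1{2\pi i}\oint e^{d\phi_x(z)}\frac{G'(z)}{G(z)}\,dz,\qquad
Q_d(x)=\frac1{2\pi i d}\oint \frac{e^{d\phi_x(z)}}{(z-x)^2}\,dz .
\end{equation}
Moreover, for $|z|$ large, locally uniformly in $x$,
\begin{equation}\label{eq:gen}
\frac1{z-x}=\sum_{d\ge1}Q_d(x)\,e^{-d\phi_x(z)} .
\end{equation}
\end{lemma}

\begin{proof}
Substitute $t=G(z)$ in Cauchy's formula for \eqref{eq:coef} and use \eqref{eq:change}. This gives the formula for $P_d$, and also $Q_d=-\frac1{2\pi i}\oint e^{d\phi_x}G'\,dz$. Since $-G'e^{d\phi_x}=(e^{d\phi_x})'/(d(z-x))$, integration by parts gives the formula for $Q_d$.

The function $s=e^{-\phi_x(z)}$ is a local coordinate at $z=\infty$. The coefficient of $s^d$ in $Y=1/(z-x)$ is $\frac1{2\pi id}\oint s^{-d}\frac{dY}{ds}\,ds$. Written in the variable $z$, this is the second integral in \eqref{eq:contour}.
\end{proof}

Section \ref{sec:necessary} uses real-rootedness only through the next lemma.

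\begin{lemma}\label{lem:growth}
Suppose that $Q_d$ is real-rooted for $d$ in an infinite set $S$. Then the following hold as $d\to\infty$ in $S$.
\begin{enumerate}[(i)]
\item $\limsup\frac1d\log|Q_d(x)|\le U(x)$ for every $x\in\C$, uniformly on compact subsets of $\C\setminus\supp\mu$. Also $|Q_d(x)|\le(|x|+C)^d$.
\item On $\C^+$ we have $Q_d=c_de^{dL_d}$, where $L_d$ is holomorphic and $L_d\to L$ locally uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
The monic polynomial $p_d'/d=e^{-d\Psi(D/d)}x^{d-1}$ has finite free cumulants $(1-1/d)^{n-1}\kappa_n(\mu)$. By the moment-cumulant formula of \cite{AP}, its root distribution $\nu_d$ converges to $\mu$ in moments. As $\nu_d$ lives on $\R$, it converges weakly, with bounded second moments. This gives (ii) with $L_d(z)=(1-1/d)\int\log(z-y)\,\nu_d(dy)$.

For (i), bound $\log|x-y|$ above by $\max(\log|x-y|,-T)$, let $d\to\infty$, and then let $T\to\infty$. On a compact set disjoint from the support, one value of $T$ suffices. The last bound is the inequality of arithmetic and geometric means.
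\end{proof}

\subsection{Convex potentials}\label{sec:convex}

Let $V:\R\to\R$ be convex and tend to $+\infty$ at both ends. Its equilibrium measure minimizes $\int V\,d\mu-\int U_\mu\,d\mu$. It is supported on an interval $[a,b]$, has a continuous logarithmic potential, and is characterized by $2U\le V+\mathrm{const}$, with equality on the support \cite[Chapters I and IV]{ST}. Outside $[a,b]$ the function $U$ is concave on each half-line and increases away from the support, so it is Lipschitz on $\R$. Conversely, if $\mu$ has a convex potential, extending $2U|_{[a,b]}$ by two steep lines gives such a $V$. This is the equivalence stated in the introduction.

The next lemma is a form of the classical relation, due to Fej\'er and Robertson \cite{Rob}, between convexity in one direction and typically real functions. When $\supp\mu=[a,b]$ with $a<b$, put
\[
\Theta(z)=-G'(z)\sqrt{(z-a)(z-b)},
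\]
where the root is asymptotic to $z$ at infinity.

\begin{lemma}\label{lem:theta}
If $\im\Theta\le0$ on $\C^+$, then $U$ is finite and convex on $(a,b)$. If $\mu$ has a convex potential, then $\im\Theta<0$ on $\C^+$.
\end{lemma}

\begin{proof}
The function $\Theta$ is holomorphic off $[a,b]$, real on $\R\setminus[a,b]$ and asymptotic to $1/z$. If $\im\Theta\le0$ on $\C^+$, it is therefore the Cauchy transform of a probability measure $m$ on $[a,b]$. Take distributional boundary values in $\partial_\xi^2U(\xi+i\tau)=\re G'(\xi+i\tau)$. This gives
\[
U''=\frac{\pi\,m(dy)}{\sqrt{(y-a)(b-y)}}\ge0\quad\text{on }(a,b).
\]
So $U$ agrees almost everywhere on $(a,b)$ with a convex function. It agrees everywhere, since $U(y)=\lim_{\tau\downarrow0}\int U\,d\cP_{y+i\tau}$.

Now let $\mu$ have a convex potential. For $|w|<1$ put $z=\frac{a+b}2+\frac{b-a}4(w+w^{-1})$ and $f(w)=G(z)$, so that $wf'(w)=\Theta(z)$. The function $\re G(z)=\int U'\,d\cP_z$ is bounded. Hence $\re f$ is the Poisson integral of $U'(\frac{a+b}2+\frac{b-a}2\cos\alpha)$, which is even in $\alpha$ and nonincreasing on $(0,\pi)$. Convolution with the Poisson kernel preserves these two properties. So $\im(wf'(w))=-\partial_\alpha\re f(re^{i\alpha})\ge0$ on the upper half-disc, which corresponds to $\im z<0$. The claim follows by symmetry, with strict inequality because $\Theta$ is not constant.
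\end{proof}

In the rest of this section $\mu$ has a convex potential and $H=U'$. The function $H$ is bounded, nondecreasing on $(a,b)$, decreasing on each complementary half-line, and $O(1/|y|)$ at infinity. From $\re G(z)=\int H\,d\cP_z$ and an integration by parts we get, on $\C^+$,
\begin{equation}\label{eq:hilbert}
G(z)=\frac i\pi\int\frac{H(y)}{z-y}\,dy,\qquad -\im G(z)=\frac1\pi\int\log\frac1{|z-y|}\,dH(y).
\end{equation}
Thus $G$ belongs to the Hardy space $H^2(\C^+)$, and $|G(z)|\le C\log(2+1/\im z)$. We write $G(y)$ for its boundary values, which exist almost everywhere. The measure $\mu$ has no atoms, and $L$ extends continuously to $\R$ with
\begin{equation}\label{eq:Lbdry}
L(y)=U(y)+i\pi\mu((y,\infty)).
\end{equation}
Since $\int(b-y)^{-1}\mu(dy)=H(b+)<\infty$, dominated convergence gives
\begin{equation}\label{eq:edge}
\mu((b-\delta,b))=o(\delta),\qquad G(z)\to H(b+)>0\quad\text{as $z\to b$ nontangentially}.
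\end{equation}
The same holds at $a$, with limit $H(a-)<0$.

\begin{lemma}[Slow variation]\label{lem:slow}
We have $\im G(y)<0$ for almost every $y\in(a,b)$, and $|G|$ is bounded below on a neighborhood of $[a,b]$ in $\C^+$. As $\im z\to0$, uniformly for $\re z\in[a,b]$,
\[
\im z\,\frac{|G'(z)|}{|G(z)|}\to0\qquad\text{and}\qquad\int_a^b\Big|\frac{G(z)}{G(y)}-1\Big|\,\cP_z(dy)\to0 .
\]
\end{lemma}

\begin{proof}
Let $v(z)$ be the logarithmic potential in \eqref{eq:hilbert}. Near a point of $(a,b)$ it is superharmonic, and it is positive off $\R$. So it is bounded below there by a positive constant, and it tends to $+\infty$ at each jump of $H$ in $(a,b)$.

As $\tau\downarrow0$, the ratio $v(b+i\tau)/\log(1/\tau)$ tends to $dH(\{b\})/\pi$. By \eqref{eq:edge} this limit is zero. Hence $H$ is continuous at $b$, and $\re G(z)\to H(b)>0$ as $z\to b$ without restriction. The same argument applies at $a$, and the first two assertions follow.

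Put
\[
\mathrm{osc}(z)^2=\int|G(y)-G(z)|^2\,\cP_z(dy)=2\int|H(y)-\re G(z)|^2\,\cP_z(dy).
\]
This is bounded, and $\im z\,|G'(z)|\le \mathrm{osc}(z)$ by Cauchy's formula. The two quantities in the statement are therefore at most
\[
\frac{\mathrm{osc}(z)}{|G(z)|}\qquad\text{and}\qquad \mathrm{osc}(z)\Big(\int_a^b|G(y)|^{-2}\,\cP_z(dy)\Big)^{1/2}.
\]
By compactness we may assume that $z\to y_*\in[a,b]$. If $H$ is continuous at $y_*$, then $\mathrm{osc}(z)\to0$ and the other factors stay bounded. If $H$ jumps at $y_*$, then $|G|\to\infty$ there and the other factors tend to zero.
\end{proof}

For $x\in(a,b)$ let $\delta(x)=\min(x-a,b-x)$ and $\Delta(x,\eta)=\{z\in\C^+:|z-x|<\eta\}$.

\begin{lemma}\label{lem:area}
Let $0<\eta\le\delta(x)/2$ and $\gamma=\eta|G'(x+i\eta/4)|$. With absolute constants,
\[
c\,\eta\gamma\le\iint_{\Delta(x,\eta)}|G'|\le C\eta\gamma,\qquad\text{and}\qquad \eta|G'(x+i\tau)|\le C\gamma\quad\text{for }\eta/4\le\tau\le\eta .
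\]
\end{lemma}

\begin{proof}
The lower bound is the sub-mean value inequality. On $\Delta(x,\eta)$ the modulus of $(z-a)(z-b)$ varies by a bounded factor. So for the upper bounds we may replace $G'$ by $\Theta$, and rescale to $x=0$, $\eta=4$. By Lemma \ref{lem:theta},
\[
-\Theta(z)=\alpha+\int_{\R\cup\{\infty\}}\frac{1+yz}{y-z}\,\nu(dy),
\]
where $|\alpha|$ and the mass of $\nu\ge0$ are at most $|\Theta(i)|$. Uniformly in $y$, the kernel is integrable over $\Delta(0,4)$ and bounded on the segment $[i,4i]$.
\end{proof}

\section{Necessary conditions}\label{sec:necessary}

\subsection{Critical points and gaps}

We invert \eqref{eq:coef} by a Laplace transform restricted to a short segment. Near infinity the result equals $1$ up to an exponentially small error. Real-rootedness lets us carry this estimate through the upper half-plane.

\begin{proof}[Proof of Theorem \ref{thm:gaps}]
Throughout, $d\to\infty$ in $S$. Translate $\mu$ so that $\supp\mu\subset(-\infty,0)$. Fix $y\in\R\setminus\supp\mu$ and a large real $z_*>\max(y,0)$. The function $L$ continues from $\C^+$ to small discs about $y$ and $z_*$, and $G'<0$ at both points. If $G'$ has a zero in $\C^+$, also fix a circle $\mathcal C\subset\C^+$ around it on which $G'\neq0$.

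Let $W$ be a connected open set that contains $y$, $z_*$ and $\mathcal C$. We take it relatively compact in the union of $\C^+$ and the two discs, with the zeros of $G'$ removed. Put $\varrho(z)=(-G'(z))^{-1/2}$, which is defined up to sign. For $z\in W$ and real $u$, Taylor's formula gives
\begin{equation}\label{eq:descent}
U(x)-\re\phi_x(z)=-\tfrac12u^2+O(|u|^3)\le-\tfrac14u^2,\qquad x=z+u\varrho(z),\quad|u|\le\epsilon .
\end{equation}
Here $\epsilon>0$ is fixed, and small enough that all these points $x$ lie in a compact subset of $\C\setminus\supp\mu$. Define
\[
I_d(z)=d\int_{z-\epsilon\varrho(z)}^{z+\epsilon\varrho(z)}Q_d(x)\,e^{-d\phi_x(z)}\,dx .
\]
Changing the sign of $\varrho$ changes the sign of $I_d$. So $I_d^2$ is a single-valued holomorphic function on $W$. By \eqref{eq:descent} and Lemma \ref{lem:growth}(i),
\begin{equation}\label{eq:subexp}
\sup_W|I_d^2-1|\le e^{o(d)} .
\end{equation}

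\emph{Step 1: The estimate near $z_*$.} Write $e^{-d\Psi(t)}=\sum_n a_nt^n$, and choose $r>0$ such that $\Psi$ is holomorphic with $|\Psi|\le1$ on $|t|\le r$. Then $|a_n|\le e^dr^{-n}$. As $z_*$ is large, for $z$ near $z_*$ the number $t=G(z)$ satisfies $\re t>0$ and $|t|\le e^{-3}r$. Integrating \eqref{eq:coef} term by term and using \eqref{eq:change},
\[
d\int_0^\infty Q_d(x)\,e^{-d\phi_x(z)}\,dx=e^{d\Psi(t)}\sum_{n<d}a_nt^n=1+O(e^{-d}).
\]
The function $x\mapsto U(x)-\phi_x(z_*)$ is strictly concave on $[0,\infty)$, with maximum $0$ at $z_*$. Hence it is at most $-c(1+x)$ when $|x-z_*|\ge\epsilon|\varrho(z_*)|$. Moving $z$ changes it by $O(|z-z_*|(1+x))$. By Lemma \ref{lem:growth}(i), this range of $x$ contributes $O(e^{-cd})$ for $z$ in a small fixed disc about $z_*$. By \eqref{eq:descent} and continuity, so do the short segments from $z_*\pm\epsilon\varrho(z_*)$ to $z\pm\epsilon\varrho(z)$.

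Thus $I_d^2=1+O(e^{-cd})$ on that disc. Together with \eqref{eq:subexp}, the two-constants theorem gives
\begin{equation}\label{eq:propagate}
I_d^2=1+O(e^{-cd})\quad\text{on each compact subset of }W,
\end{equation}
with $c>0$ depending on the subset.

\emph{Step 2: Gaps.} At $z=y$ the segment of integration is real, $G(y)$ is real, and $\im L(y)=\pi m$ with $m=\mu((y,\infty))$. So $I_d(y)^2$ is a nonnegative multiple of $e^{-2\pi idm}$, and \eqref{eq:propagate} proves (ii). If $d$ and $d+1$ both belong to $S$ infinitely often, then $m=(d+1)m-dm$ is an integer. So $y$ cannot separate the support.

\emph{Step 3: Critical points.} For $z\in\mathcal C$ put
\[
f_d(u)=L_d(z+u\varrho(z))-\phi_{z+u\varrho(z)}(z).
\]
If $\epsilon$ was chosen small enough, Lemma \ref{lem:growth}(ii) shows that $f_d$ converges to a function of the form $-u^2/2+O(u^3)$. The convergence is uniform for $z\in\mathcal C$ and complex $|u|\le2\epsilon$. So $f_d$ has exactly one critical point $u_d$ near $0$, with $u_d\to0$ and $f_d''(u_d)\to-1$. The critical value $\Lambda_d(z)$ is continuous on $\mathcal C$ and does not depend on the sign of $\varrho$.

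Translate the segment of integration by $u_d$; the two end pieces are exponentially smaller than $|e^{d\Lambda_d}|$. Laplace's method gives, uniformly on $\mathcal C$,
\[
I_d(z)=d\,c_d\,\varrho(z)\int_{-\epsilon}^{\epsilon}e^{df_d(u)}\,du=(1+o(1))\,\varrho(z)\,e^{d\Lambda_d(z)} .
\]
By \eqref{eq:propagate}, $-G'=(1+o(1))e^{2d\Lambda_d}$ on $\mathcal C$. So $G'$ has winding number zero along $\mathcal C$, which contradicts the presence of a zero inside. This proves (i).
\end{proof}

\subsection{Nowhere analytic measures}

When all large degrees are available, Lemma \ref{lem:growth} controls the radius of convergence of \eqref{eq:gen}. The sum of that series continues the inverse of $e^{-\phi_x}$. If the continuation reaches the support, it also continues $G$.

\begin{proof}[Proof of Theorem \ref{thm:rigid}(i)]
Let $\D=(\C\cup\{\infty\})\setminus[a,b]$. By Theorem \ref{thm:gaps}(i), $G$ is locally conformal on $\D$. For $x\in[a,b]$, the function $s_x=e^{-\phi_x}$ is holomorphic on $\D$, and its only zero is at $\infty$.

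\emph{Step 1: A compactness property.} By Lemma \ref{lem:growth}(i),
\[
Z_x(s)=x+\Big(\sum_{d\ge1}Q_d(x)s^d\Big)^{-1}
\]
is meromorphic on $\mathbb D_x=\{|s|<e^{-U(x)}\}$, where the radius may be infinite. By \eqref{eq:gen}, it is inverse to $s_x$ near $0$. We claim that $Z_x$ omits $[a,b]$.

Let $X$ be the component of $Z_x^{-1}(\D)$ that contains $0$. On $X$ we have $s_x\circ Z_x=\mathrm{id}$. Let $\Sigma$ be the discrete subset of $\mathbb D_x$ where $Z_x'=0$ or $Z_x\in\{a,b\}$. Suppose that $X$ has a boundary point in $\mathbb D_x\setminus\Sigma$. Then $Z_x$ maps a neighborhood of that point conformally onto a small disc centered in $(a,b)$. On the upper or the lower half of this disc, $s_x=Z_x^{-1}$. So $s_x$ continues across an interval, and it does not vanish there. Since $-s_x'/s_x=(x-z)G'$, the function $G$ also continues across a subinterval of $(a,b)$. By Stieltjes inversion $\mu$ has an analytic density there, contrary to the hypothesis.

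As $\mathbb D_x\setminus\Sigma$ is connected, it is contained in $X$. So $Z_x^{-1}([a,b])$ is countable, and by the open mapping theorem it is empty. This proves the claim. Continuing the identity $Z_x\circ s_x=\mathrm{id}$ along a path now gives:
\begin{itemize}
\item[$(*)$] If $c_0>U(x)$, then every path in $\D$ that starts at $\infty$ and satisfies $\re\phi_x\ge c_0$ stays in the compact set $Z_x(\{|s|\le e^{-c_0}\})\subset\D$.
\end{itemize}

\emph{Step 2: Lifting vertical lines.} The map $G$ sends $(\R\cup\{\infty\})\setminus[a,b]$ homeomorphically onto an open interval $J$. For $u\in J$, let $z(u,v)$, $0\le v<v(u)$, be the maximal lift under $G$ of $v\mapsto u-iv$ that starts at this preimage of $u$. It lies in $\C^+$ for $v>0$. As $v\uparrow v(u)$ it leaves every compact subset of $\D$, since otherwise a local inverse of $G$ would extend it.

Lifts depend continuously on $u$. Hence the set
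\[
\Omega=\{u-iv:\ u\in J,\ |v|<v(u)\}
\]
is open, and the lifts and their conjugates define a holomorphic map $K:\Omega\to\D$ with $G\circ K=\mathrm{id}$.

Put $E(z)=\re(L(z)-zG(z))$. For real $x$, along a lift,
\begin{equation}\label{eq:monotone}
\re\phi_x(z(u,v))=xu+E(z(u,v)),\qquad \partial_vE(z(u,v))=-\im z(u,v)<0 .
\end{equation}
For $z=\xi+i\tau\in\C^+$ and $u=\re G(z)$, we have $E(z)=(1-\tau\partial_\tau)U(z)-u\xi$. The Poisson formula then gives
\begin{equation}\label{eq:average}
E(z)=\int\big(U(y)-uy\big)\,\frac{2\tau^3}{\pi|z-y|^4}\,dy,
\end{equation}
where the kernel is a probability density with mean $\xi$ and variance $\tau^2$.

Let $h(u)=\inf_{y\in[a,b]}(U(y)-uy)$. This function is either Lipschitz or identically $-\infty$. Since $U$ increases away from the support, $U(y)-uy\ge h(u)-|u|\dist(y,[a,b])$ for all real $y$. Let $v\uparrow v(u)$ in \eqref{eq:average} and use the monotonicity in \eqref{eq:monotone}. This gives
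\begin{equation}\label{eq:floor}
E(z(u,v))\ge h(u)\qquad\text{for }0<v<v(u).
\end{equation}

\emph{Step 3: $K$ is onto.} The set $K(\Omega)$ is open and symmetric, and it contains $(\R\cup\{\infty\})\setminus[a,b]$. So it suffices to show that $K(\Omega)\cap\C^+$ is closed in $\C^+$. Let $z_n=z(u_n,v_n)\to z_*\in\C^+$, and write $G(z_*)=u_*-iv_*$.

The local inverse of $G$ at $z_*$ extends the $n$-th lift beyond $v_n$ by a fixed amount, with imaginary part bounded below. By \eqref{eq:monotone} and \eqref{eq:floor}, $E(z_n)\ge h(u_n)+c$ for large $n$. Thus $E(z_*)>h(u_*)$. This means that there are $x\in[a,b]$ and $c_0$ with
\[
\re\phi_x(z_*)>c_0>U(x).
\]
Go from $\infty$ along the real axis to $z(u_n,0)$, and then along the lift to $z_n$. The function $\re\phi_x$ decreases on the first part because $\phi_x'=(x-z)G'$, and on the second part by \eqref{eq:monotone}. By $(*)$, for large $n$ all these paths lie in one compact subset of $\D$.

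It follows that $u_*\in J$, and that $z(u_*,v)=\lim z(u_n,v)$ stays in this compact set for $v<\min(v(u_*),v_*)$. Therefore $v(u_*)>v_*$ and $z_*=z(u_*,v_*)$.

\emph{Step 4: Convexity.} We have shown that $G$ maps $\D$ conformally onto $\Omega$. Let $g$ be the Green function of $\Omega$ with pole at $0$. For $\lambda>0$, the reflection $t\mapsto t^*$ in the line $\im t=-\lambda$ maps $\Omega\cap\{\im t<-\lambda\}$ into $\Omega$. The maximum principle gives $g(t)\le g(t^*)$ on this set. Hence $\partial g/\partial(\im t)\ge0$ in the lower half of $\Omega$.

Now $g\circ G$ is the Green function of $\D$ with pole at $\infty$, and $2\partial_z(g\circ G)=((z-a)(z-b))^{-1/2}$. So at $t=G(z)$ we have $\partial g/\partial(\im t)=\im(1/\Theta(z))$. Thus $\im\Theta\le0$ on $\C^+$, and Lemma \ref{lem:theta} finishes the proof.
\end{proof}

\subsection{Points of concavity}

\begin{proof}[Proof of Theorem \ref{thm:rigid}(ii)]
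By Lemma \ref{lem:growth}(i), the series in \eqref{eq:gen} converges locally uniformly on
\[
\cO=\{(x,z)\in\C^+\times\C^+:\ \re\phi_x(z)>U(x)\}.
\]
Let $\cO_0$ be the union of the components of $\cO$ on which the identity \eqref{eq:gen} holds.

By Theorem \ref{thm:gaps}(i), there is a holomorphic branch $\varrho=(-G')^{-1/2}$ on $\C^+$ with $\varrho(x)\sim x$ at infinity. Call a unit vector $\theta$ \emph{admissible at $x$} if $|\arg(\theta/\varrho(x))|<\pi/4$. We have
\[
\re\phi_x(x+r\theta)-U(x)=-\int_0^r u\,\re\big(\theta^2G'(x+u\theta)\big)\,du .
\]
So $(x,x+r\theta)\in\cO$ for small $r>0$, locally uniformly over admissible pairs $(x,\theta)$. The admissible pairs form a connected set, so all these points lie in one component of $\cO$. For $x=iR$ with $R$ large, $\theta=i$ is admissible and the integral above is negative for every $r>0$. This ray reaches the region where \eqref{eq:gen} is known. Hence the component is contained in $\cO_0$.

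Since $U|_\R$ is $C^3$ near $y_0$, the function $G'$ extends continuously to the closure of a small half-disc $\Delta$ centered at $y_0$. We may assume that $\re G'<0$ on this closure. Then one fixed $\theta\in\{1,-1\}$ is admissible throughout $\Delta$. By the same integral, $(x,x+r\theta)\in\cO_0$ whenever $r>0$ and both points lie in $\Delta$.

Take $x_0=y_0-r\theta$ with $r>0$ small. By continuity there are disjoint small half-discs $\Delta_1,\Delta_2\subset\Delta$, centered at $x_0$ and $y_0$, such that $\re\phi_x(z)\ge U(x)+c$ on $\Delta_1\times\Delta_2$. This product is connected and meets $\cO_0$, so it is contained in $\cO_0$.

Fix $x\in\Delta_1$, and put $Y(s)=\sum_dQ_d(x)s^d$ and $s(z)=e^{-\phi_x(z)}$. Then
\[
Y(s(z))=\frac1{z-x},\qquad z\in\Delta_2 .
\]
The point $s(y_0)\ne0$ lies strictly inside the disc of convergence of $Y$. Differentiating and letting $z\to y_0$ shows that $Y'(s(y_0))\ne0$. So $s(z)=Y^{-1}(1/(z-x))$ continues holomorphically across $y_0$. Then so do $G'=s'/((z-x)s)$ and $G$.
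\end{proof}

\section{Sufficient conditions}\label{sec:sufficient}

Throughout this section $\mu$ has a convex potential. We collapse the contours in \eqref{eq:contour} onto the support. For the derivative $P_d'$ this gives an exact sign. Real roots of a derivative do not imply real roots of the polynomial, and the main work is to transfer the sign to $P_d$, uniformly up to the edges.

\subsection{Collapsing the contour}

Fix $x\in(a,b)$ and put $\psi(z)=e^{d(\phi_x(z)-L(x))}$ on $\C^+$. This function is bounded on bounded sets, because $\re G$ is bounded and $\im G<0$. A convex function lies above its tangent lines, so
\begin{equation}\label{eq:psi}
|\psi(y)|=e^{d(U(y)+(x-y)H(y)-U(x))}\le1\qquad\text{for almost every }y\in[a,b].
\end{equation}
For $0<r<\delta(x)$, let $\Gamma_r$ be the path from $a$ to $b$ along $\R$ in which $[x-r,x+r]$ is replaced by the upper semicircle.

The first integral in \eqref{eq:contour} contains $G'$, which may not be integrable along the support. To remove it we use
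\[
N(\omega)=\int_0^\infty\frac{se^{-s}}{s+\omega}\,ds,\qquad\omega\in\C\setminus(-\infty,0].
\]
Note that $1-\omega N(\omega)=\int_0^\infty s^2e^{-s}(s+\omega)^{-1}ds$. Rotate the ray of integration by $\pi/4$ towards the half-plane that contains $\omega$. On the new ray $|s+\omega|\ge|\omega|/\sqrt2$, so
\begin{equation}\label{eq:N}
|\omega N(\omega)|\le C,\qquad|\omega N(\omega)-1|\le C/|\omega| .
\end{equation}
We evaluate $N$ at $\omega(z)=d\cdot(z-x)G(z)$. This avoids $(-\infty,0]$ for $z\notin[a,b]$, since the last two factors lie in opposite half-planes or are real of the same sign. By Lemma \ref{lem:slow}, almost all of its boundary values avoid that ray too.

\begin{lemma}\label{lem:AB}
The integrals
\[
A=-\int_{\Gamma_r}\psi(z)\frac{N(\omega(z))}{z-x}\,dz,\qquad B=-\int_{\Gamma_r}\frac{\psi(z)}{(z-x)^2}\,dz
\]
do not depend on $r$, and
\begin{equation}\label{eq:AB}
P_d(x)=\frac1\pi\im\big(e^{dL(x)}A\big),\qquad P_d'(x)=\frac1\pi\im\big(e^{dL(x)}B\big).
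\end{equation}
Moreover,
\begin{equation}\label{eq:beta}
\re B\ge\beta:=\int_a^b\frac{1-\re\psi(y)}{(y-x)^2}\,dy+\frac1{b-x}+\frac1{x-a}>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $k(\omega)=\int_0^\infty e^{-s}(s+\omega)^{-1}ds$. Then $k'=k-1/\omega$ and $N=1-\omega k$. Since $e^{d\phi_x}=e^{dL-\omega}$,
\[
\big(e^{d\phi_x}k(\omega)\big)'=-e^{d\phi_x}\Big(\frac{N(\omega)}{z-x}+\frac{G'}G\Big).
\]
So $-G'/G$ may be replaced by $N(\omega)/(z-x)$ in \eqref{eq:contour}. Both integrands are now bounded near $[a,b]$ away from $x$. By dominated convergence the contour can be collapsed onto $\Gamma_r$ and its mirror image. The counterclockwise integral is then $-2i\im\int_{\Gamma_r}$, which gives \eqref{eq:AB}. Independence of $r$ is Cauchy's theorem for bounded holomorphic functions.

Next write
\[
B=\int_{\Gamma_r}\frac{1-\psi(z)}{(z-x)^2}\,dz+\frac1{b-x}+\frac1{x-a}.
\]
By \eqref{eq:psi}, the real part of the integral over the straight pieces increases to the integral in \eqref{eq:beta} as $r\downarrow0$. On the semicircle write $\psi=e^{-\zeta}$, where $\zeta=d\,((z-x)G(z)-L(z)+L(x))$. For fixed $d$ we have $\re\zeta\ge-C$ and $|\zeta|\le Cr\log(2+1/\im z)$. Hence $1-\psi=\zeta+O(|\zeta|^2)$, and the error contributes $O(r\log^2r)$.

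Finally, $\zeta/(z-x)^2$ has the primitive $d\,(L(z)-L(x))/(z-x)$. So the real part of its integral over the semicircle is
\[
\frac dr\big(U(x+r)+U(x-r)-2U(x)\big)\ge0 .
\]
Letting $r\downarrow0$ proves \eqref{eq:beta}.
\end{proof}

\begin{proposition}\label{prop:derivative}
If $\mu$ has a convex potential, then $p_d(\mu)'$ is real-rooted for every $d$.
\end{proposition}

\begin{proof}
For $k=1,\dots,d$, define $y_k$ by $d\,\mu((y_k,\infty))=k-\frac12$. By \eqref{eq:Lbdry}, \eqref{eq:AB} and \eqref{eq:beta}, $P_d'(y_k)$ has the sign $(-1)^{k-1}$. This gives $d-1$ real roots.
\end{proof}

\subsection{From the derivative to the polynomial}

If $G$ were a constant $G_0$ and $N(\omega)$ were $1/\omega$, then $d\,G_0A$ would equal $B$. We choose a scale $\eta$ on which $\re B$ is at least of order $1/\eta$ and both replacements cost $o(1/\eta)$.

\begin{proof}[Proof of Theorem \ref{thm:convex}]
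\emph{Step 1: The scale.} For $x\in(a,b)$, let $\eta=\eta_d(x)\le\delta(x)/2$ be the unique solution of
\begin{equation}\label{eq:scale}
d\iint_{\Delta(x,\eta)}|G'|+\frac{2\eta}{\delta(x)}=1 .
\end{equation}
The left side is finite by Lemma \ref{lem:area}. It is continuous in $(x,\eta)$ and strictly increasing in $\eta$, so $\eta_d$ is continuous. The integral of $|G'|$ over half-discs of a fixed radius centered in $[a,b]$ is bounded below. So $\sup_x\eta_d(x)\to0$ as $d\to\infty$. Put
\[
z_0=x+i\eta/4,\qquad G_0=G(z_0),\qquad\gamma=\eta|G'(z_0)| .
\]
Lemmas \ref{lem:area} and \ref{lem:slow} give, uniformly in $x$,
\begin{equation}\label{eq:gamma}
d\,\eta\gamma\le C,\qquad\gamma/|G_0|\to0 .
\end{equation}
One of the two terms in \eqref{eq:scale} is at least $1/2$. So at least one of the following holds:
\[
\text{(a)}\quad d\,\eta\gamma\ge c,\qquad\qquad\text{(b)}\quad\eta\ge\delta(x)/4 .
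\]

\emph{Step 2: The test points.} Define the continuous function
\[
\vartheta(x)=\pi d\,\mu((x,\infty))-\arg G_0,\qquad\arg G_0\in(-\pi,0).
\]
Since $\re G$ is bounded, so is $\gamma$. Hence, for fixed $d$, the first term of \eqref{eq:scale} tends to $0$ with $\delta(x)$. So $z_0$ approaches each endpoint nontangentially when $x$ approaches it. By \eqref{eq:edge}, $\vartheta(b-)=0$ and $\vartheta(a+)=(d+1)\pi$.

Choose $x_0,\dots,x_d$ with $\vartheta(x_k)=(k+\frac12)\pi$. Then
\begin{equation}\label{eq:xk}
k-\tfrac12<d\,\mu((x_k,\infty))<k+\tfrac12,
\end{equation}
so $x_0>\dots>x_d$. By \eqref{eq:Lbdry} and \eqref{eq:AB},
\begin{equation}\label{eq:sign}
P_d(x_k)=(-1)^k\,\frac{e^{dU(x_k)}}{\pi|G_0|}\,\re(G_0A).
\end{equation}
From now on $x$ is one of the $x_k$, and all estimates are uniform in $k$.

We claim that
\begin{equation}\label{eq:large}
d\,\eta|G_0|\to\infty .
\end{equation}
In case (a) this follows from \eqref{eq:gamma}. In case (b) we have $\delta(x)\to0$; say $\delta(x)=b-x$. By \eqref{eq:edge}, $G_0\to H(b)>0$. So $\vartheta(x)\ge\pi/2$ gives $d\,\mu((x,b))\ge\frac12-o(1)$. As $\mu((x,b))=o(\delta(x))$, we get $d\,\delta(x)\to\infty$, and \eqref{eq:large} follows. Near $a$ one uses $\vartheta(x)\le(d+\frac12)\pi$ in the same way.

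\emph{Step 3: The contour.} By Lemma \ref{lem:area} and polar coordinates, there is a set of radii $r\in[\eta/2,\eta]$ of positive measure for which $\int|G'|\,|dz|\le C\gamma$ on the semicircle of $\Gamma_r$. Choose such an $r$ for which $G$ has nontangential limits satisfying \eqref{eq:psi} at $x\pm r$. The last bound of Lemma \ref{lem:area} controls $G'$ between $z_0$ and $x+ir$. Hence
\begin{equation}\label{eq:arc}
|G-G_0|\le C\gamma=o(|G_0|)\quad\text{on the semicircle.}
\end{equation}
Since $\psi'/\psi=d\,(x-z)G'$, the variation of $\log\psi$ along the semicircle is at most $Cd\,\eta\gamma\le C$. By \eqref{eq:psi} and the maximum principle, there is an absolute constant $M$ such that $|\psi|\le M$ almost everywhere on $\Gamma_r$ and throughout $\Delta(x,r)$.

\emph{Step 4: The main term.} We show that $\beta\ge c/\eta$. In case (b) this is clear from \eqref{eq:beta}. In case (a), consider $f(w)=\psi(x+\eta w)$ on $\Delta(0,1/2)$. It satisfies
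\[
|f|\le M,\qquad\Big|\frac{f'(i/4)}{f(i/4)}\Big|=\frac{d\,\eta\gamma}4\ge c,\qquad\int_{-1/2}^{1/2}|1-f(w)|^2\,dw\le\frac{\eta\beta}2 .
\]
The last bound uses $|1-f|^2\le2(1-\re f)$, which holds when $|f|\le1$. Suppose that $\eta\beta\to0$ along a sequence. Then $f\to1$ in measure on the diameter, and the two-constants theorem gives $f\to1$ locally uniformly in the half-disc. This contradicts the middle inequality.

\emph{Step 5: The error.} By the definitions of $A$ and $B$,
\[
d\,G_0A-B=-\int_{\Gamma_r}\frac{\psi(z)}{(z-x)^2}\Big(\frac{G_0}{G(z)}\,\omega N(\omega)-1\Big)\,dz .
\]
Put $\varepsilon(z)=|G_0/G(z)-1|$. By \eqref{eq:N} and $|z-x|\ge\eta/2$, the bracket has modulus at most
\[
C\varepsilon(z)+\frac{C(1+\varepsilon(z))}{d\,\eta|G_0|}.
\]
The measure $|z-x|^{-2}|dz|$ on $\Gamma_r$ has mass at most $C/\eta$. On the semicircle, $\varepsilon\to0$ uniformly by \eqref{eq:arc}. On the straight pieces, $(y-x)^{-2}dy\le C\eta^{-1}\cP_{z_0}(dy)$, and $\int_a^b\varepsilon\,d\cP_{z_0}\to0$ by Lemma \ref{lem:slow}. With \eqref{eq:large} we obtain
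\[
|d\,G_0A-B|=o(1/\eta).
\]

By \eqref{eq:beta} and Step 4, $\re(G_0A)>0$ at every $x_k$ once $d$ is large. So \eqref{eq:sign} gives a root $\lambda_k\in(x_k,x_{k-1})$ for each $k=1,\dots,d$, and \eqref{eq:xk} locates it as claimed. Finally, if exactly $k$ roots exceed $y$, these bounds give $|d\,\mu((y,\infty))-k|\le3/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
One implication is Theorem \ref{thm:convex}. For the other, $\mu$ is not a point mass because $U$ is Lipschitz. Rolle's theorem and Theorem \ref{thm:rigid}(i) show that $\supp\mu=[a,b]$ and that $U$ is convex on $(a,b)$. By continuity it is convex on $[a,b]$.
\end{proof}

\section{Applications and examples}\label{sec:applications}

\subsection{Infinitesimal distributions}

We use the following formula \cite[Theorems 1.6 and 5.6]{AGP}. If $m_n$ denotes the $n$-th moment of a measure or of a root distribution, then the limits $m_n'=\lim_{d\to\infty} d\,(m_n(p_d)-m_n(\mu))$ exist, and
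\begin{equation}\label{eq:AGP}
\sum_{n\ge1}m_n'z^{-n-1}=\frac{G''(z)}{2G'(z)}-\frac{G'(z)}{G(z)}=\frac12\big(\log F'(z)\big)'.
\end{equation}
It is stated there for $\mu\in\MR$. Its proof is a computation with moments and cumulants that does not use real-rootedness.

\begin{proof}[Proof of Corollary \ref{cor:inf}]
Let $\chi_d(y)=\#\{k:\lambda_k>y\}-d\,\mu((y,\infty))$. The expression under the limit equals $\int_a^bf'\chi_d\,dy$. By Theorem \ref{thm:convex}, $|\chi_d|\le3/2$ for large $d$, and by \eqref{eq:AGP} the integrals converge when $f$ is a polynomial. So $\chi_d$ has a weak-$*$ limit $\chi$ in $L^\infty[a,b]$.

Taking $f(y)=1/(z-y)$ and integrating in $z$, we get
\[
\frac12\log F'(z)=-\int_a^b\frac{\chi(y)}{z-y}\,dy .
\]
This holds for large $z$, and hence on $\C^+$, where $F'\ne0$ by Lemma \ref{lem:theta}. The boundary values of the imaginary parts give $\chi(y)=\frac1{2\pi}\arg F'(y+i0)$ almost everywhere.
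\end{proof}

\subsection{Free convolution powers}

\begin{lemma}\label{lem:powers}
If $\mu$ has variance $\sigma^2>0$ and support of diameter $\ell$, then $\mu^{\boxplus s}$ has a convex potential for every $s>1+4\ell^2/\sigma^2$.
\end{lemma}

\begin{proof}
We may assume that $\mu$ is centered. Let $I$ be the convex hull of its support. The Nevanlinna representation gives $F_\mu(w)=w-\sigma^2G_\nu(w)$ for a probability measure $\nu$ on $I$. Put $T=(s-1)\sigma^2>4\ell^2$ and $\Phi(w)=w+TG_\nu(w)$. The $R$-transform of $\mu^{\boxplus s}$ is $s$ times that of $\mu$, so $G_{\mu^{\boxplus s}}\circ\Phi=G_\mu$ near infinity.

By a theorem of Biane \cite{Biane}, $\Phi$ maps
\[
X=\Big\{w\in\C^+:\ T\int|w-u|^{-2}\,\nu(du)<1\Big\}
\]
conformally onto $\C^+$ and extends to a homeomorphism of the closures. Since $T>4\ell^2$, every point of $\overline X$ is at distance more than $\ell$ from $I$. The integral defining $X$ is monotone on each real half-line outside $I$. So $\partial X$ consists of two real half-lines and an arc in $\C^+$, and $\Phi$ maps this arc onto an interval $(a,b)$. The function $G_{\mu^{\boxplus s}}=G_\mu\circ\Phi^{-1}$ is bounded and continuous up to $\R$, and on $\R$ it is non-real exactly on $(a,b)$. Thus $\mu^{\boxplus s}$ has support $[a,b]$ and a Lipschitz logarithmic potential.

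Let $w$ lie on the arc and put $\tau=\im w$. Using $T\int|w-u|^{-2}\nu(du)=1$, we find
\[
\Phi'(w)=2iT\tau\int\frac{\nu(du)}{(w-u)|w-u|^2}.
\]
For real $u$ and $y$ we have $\im\big((w-y)^2(\bar w-u)\big)=\tau\big(|w-u|^2-(u-y)^2\big)$. Therefore
\[
\re\big(G_\mu'(w)\overline{\Phi'(w)}\big)=2T\tau^2\iint\frac{|w-u|^2-(u-y)^2}{|w-u|^4\,|w-y|^4}\,\nu(du)\,\mu(dy)>0 .
\]
So $U_{\mu^{\boxplus s}}''(\Phi(w))=\re(G_\mu'(w)/\Phi'(w))>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:powers}]
By \eqref{eq:coef}, both $p_d(\mu^{\boxplus n})(nx)$ and $D^{(n-1)d}p_{nd}(\mu)(x)$ are nonzero multiples of $[t^d]e^{nd(xt-\Psi(t))}$. Since $(n-1)d\ge1$, part (i) follows from Proposition \ref{prop:derivative} and Rolle's theorem. For (ii), Lemma \ref{lem:powers} shows that $\mu^{\boxplus t/2}$ has a convex potential. Apply (i) to it with $n=2$.
\end{proof}

\subsection{Examples}

\begin{example}[Finitely supported measures]\label{ex:atoms}
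If $\mu$ consists of $k\ge2$ atoms, then $G_\mu'$ has $2k-2$ finite zeros, none of them real. By Theorem \ref{thm:gaps}(i), $p_d(\mu)$ is real-rooted for only finitely many $d$. Large powers of $\mu$ nevertheless belong to $\MR$. For the symmetric Bernoulli law this holds for all $t>34$. These powers have negative fourth free cumulant, so they are not freely infinitely divisible.

Now take $\mu=(1-\epsilon)\delta_0+\epsilon\delta_1$ with $0<\epsilon\le1/2$, so that $\ell^2/\sigma^2\le2/\epsilon$. For $1\le t<1/\epsilon$, the free binomial law $\mu^{\boxplus t}$ has an isolated atom at $0$ of mass $1-t\epsilon$. By Theorem \ref{thm:gaps} it is not in $\MR$. So the threshold in Theorem \ref{thm:powers}(ii) is of the right order for these laws.
\end{example}

\begin{example}[A real-rooted limit whose potential is not convex]\label{ex:bessel}
For $\lambda\ge1$, let $\mu_\lambda$ be the compound free Poisson law with $\kappa_{2n}=\lambda$ and $\kappa_{2n-1}=0$. Then $e^{-d\Psi(t)}=(1-t^2)^{\lambda d/2}$. Write $d=2n+\varepsilon$ with $\varepsilon\in\{0,1\}$. By \eqref{eq:coef}, $p_d(\mu_\lambda)(x/d)$ is a multiple of
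\[
x^{\varepsilon}\sum_{j=0}^n\binom nj\frac{(-x^2/4)^j}{\Gamma(j+1+\frac{\lambda d}2-n)\,\Gamma(j+\frac12+\varepsilon)} .
\]
For $\alpha>0$, dividing the $j$-th coefficient by $\Gamma(j+\alpha)$ is a finite free multiplicative convolution with a Laguerre polynomial, and it preserves positive roots \cite{MSS}. Applying this twice to $(1-y)^n$ shows that $\mu_\lambda\in\MR$.

For $\lambda=1$ the Cauchy transform satisfies $G(1-G^2)=1/z$. Its Puiseux series at $0$ in $\C^+$ begins with $e^{-i\pi/3}z^{-1/3}$. So the density of $\mu_1$ is positive just to the right of $0$, and $U''(y)\sim-\frac16y^{-4/3}$ as $y\downarrow0$. Fix such a point $y$. There $G(y)$ is a simple non-real root of $1/t+\lambda t/(1-t^2)=y$. So the density stays positive and $U''$ stays negative at $y$ for $\lambda$ slightly larger than $1$.

For $\lambda>1$, the Cauchy transform of $\mu_\lambda$ is bounded. Indeed, by the same equation it could be unbounded only as $z\to0$, and then $zG(z)\to1-\lambda<0$, which is impossible for a positive measure. Thus, for $\lambda$ slightly larger than $1$, the law $\mu_\lambda\in\MR$ has a Lipschitz logarithmic potential that is not convex on its support. So Theorem \ref{thm:main} fails without the assumption that $\mu$ is nowhere analytic.
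\end{example}

\end{document}
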